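\documentclass[11pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,bbm,hyperref}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\numberwithin{equation}{section}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\def\E{\mathbb E}\def\P{\mathbb P}\def\R{\mathbb R}\def\Z{\mathbb Z}\def\T{\mathbb T}
\def\tP{\widetilde{\mathbb P}}\def\tE{\widetilde{\mathbb E}}
\def\ii{\mathrm i}\def\ind{\mathbbm 1}\def\TV{\mathrm{TV}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newcommand{\wick}[1]{{:}#1{:}}
\title{The exact range of lags over which coincidence counts between point processes are independent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Dependence between two point processes is often read from the curve that gives, for each lag $\tau$, the number of pairs of events at most $\tau$ apart. When the processes are independent, any fixed number of increments of this curve are asymptotically independent. We ask how many increments can be taken before some test detects their dependence. Consider two binary sequences of length $T$ with given numbers of uniformly placed events, at rates bounded away from $0$ and $1$, and measure lags cyclically. We prove that the total variation distance between the curve up to lag $\delta$ and the corresponding random walk is $2\Phi(\delta^{3/2}/(2T))-1+o(1)$, uniformly in $\delta$ and in the rates, where $\Phi$ is the standard normal distribution function. We obtain the analogous formula for the cross-correlogram and identify the optimal test. When lags are not measured cyclically, the threshold drops from $T^{2/3}$ to $T^{1/2}$. The results concern the exact integer counts. They rest on a local limit theorem in dimension $T^{2/3}$ for random sums of the shifts of a single binary sequence.
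\end{abstract}

\section{Introduction}

Functional networks are often reconstructed from event data, such as spike trains or computer logs, one pair of components at a time. The basic summary of a pair is its cross-correlogram, which counts the pairs of events separated by each lag~\cite{PGM}. Messager, Georgiou and Berthouze~\cite{MGB} work with its cumulated form, the number $|S_{T,\tau}|$ of pairs at most $\tau$ apart in a record of length $T$. They prove a central limit theorem for fixed $\tau$ and derive a Z-score. They note that lags growing with $T$ need other arguments, and that the peak of the Z-score cannot be referred to a standard normal law. Their examples nevertheless draw information from the whole curve, through its peak and its differences. This suggests a question: \emph{for independent processes, over how many lags is this curve a random walk, in the sense that no test can tell the two apart?}

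For a fixed number of lags, asymptotic independence is classical~\cite{Bri,Hau}. For a growing number, the available results treat particular functions of the sample correlations or autocorrelations. These include sums of squares~\cite{Hon,XW} and maxima~\cite{XW,ZPP}, most recently the maximum over all lags~\cite{PSL}. Some allow many more than $T^{2/3}$ lags, but none controls every function at once. In sequence design, independence across lags has long served as a heuristic~\cite{Gol}. We know of no earlier determination of its range of validity in total variation.

The closest precedent for such a question is the transition from Wishart matrices to matrices with independent normal entries. Its location was found in~\cite{BDER,JL} and its profile in~\cite{RR}, using explicit densities. For integer counts the usual substitute for a density is Fourier inversion in high dimension~\cite{BH,KLP}, as in the enumeration of partial Hadamard matrices~\cite{DL,Dav} and the discrepancy of random matrices~\cite{FS}. The last two problems involve sums of vectors that are drawn independently. Here all the vectors are overlapping windows of one sequence, and the decay of the characteristic function needs a different proof.

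In this paper we answer the question. Sections~\ref{s:model} and~\ref{s:mom} set up a cyclic version of the model of~\cite{MGB}. Section~\ref{s:res} establishes the decay just mentioned, and Section~\ref{s:llt} deduces a local limit theorem given one of the processes. In Sections~\ref{s:avg} and~\ref{s:main} we average over that process and obtain the main result, Theorem~\ref{t:main}: the distance to a random walk over lags up to $\delta$ is
\[
2\Phi\Big(\frac{\delta^{3/2}}{2T}\Big)-1+o(1).
\]
In Section~\ref{s:edge} we show that the original statistic of~\cite{MGB} has the smaller threshold $\sqrt T$. Section~\ref{s:z} gives the consequence for Z-scores.

\section{Methods}

\subsection{Graphical construction of the cyclic model}\label{s:model}

Let $X$ and $Y$ be independent and uniformly distributed among the binary sequences of length $T$ with $n_X$ and $n_Y$ ones. This is the Bernoulli model of~\cite{MGB}, conditioned on the numbers of events. We assume that $p_X=n_X/T$ and $p_Y=n_Y/T$ lie in a fixed compact subset of $(0,1)$, and put
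\[
s_X^2=p_X(1-p_X),\quad s_Y^2=p_Y(1-p_Y),\quad \sigma=s_Xs_Y\sqrt T,\quad
\xi_i=\frac{X_i-p_X}{s_X},\quad \eta_j=\frac{Y_j-p_Y}{s_Y}.
\]
Mark the cell $(i,j)$ of a $T\times T$ square when $X_i=Y_j=1$, and glue opposite sides of the square, so that indices are read modulo $T$. The numbers of marks on a diagonal and in a band are
\[
N_k=\sum_{j=1}^TX_{j-k}Y_j,\qquad S^\circ_\tau=\sum_{|k|\le\tau}N_k .
\]
Let $N_k^*$ be independent variables, each with the law of $N_k$, and let $S^*_\tau=\sum_{|k|\le\tau}N^*_k$. For $0\le\delta<T/2$ we study the total variation distances
\[
\TV_{\rm cum}=d_{\TV}\big((S^\circ_\tau)_{\tau\le\delta},(S^*_\tau)_{\tau\le\delta}\big),\qquad
\TV_{\rm cor}=d_{\TV}\big((N_k)_{|k|\le\delta},(N^*_k)_{|k|\le\delta}\big).
\]
Both are nondecreasing in $\delta$. Until Theorem~\ref{t:main} we assume $\delta=O(T^{2/3})$.

We write $|\cdot|$ for cardinality and for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|$ for the operator norm. The density of $\mathcal N(0,R)$ is $\phi_R$, and $\phi=\phi_I$. Constants $c,C>0$ may change from line to line, $T$ is large, and
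\[
\ell=\log T,\qquad D=\lceil T^{0.67}\rceil .
\]
Under $\tP$ the $X_i$ are i.i.d.\ Bernoulli($p_X$). A ratio of binomial point probabilities shows that
\be\label{transfer}
\P(E)\le C\sqrt T\,\tP(E)\ \text{ for all }E,\qquad
\P(E)\le C\,\tP(E)\ \text{ if $E$ involves at most $2T/3$ of the $X_i$}.
\ee

\subsection{Moments of the diagonal counts}\label{s:mom}

Each $N_k$ is hypergeometric, with mean $Tp_Xp_Y$ and variance $\sigma^2T/(T-1)$. Since $\E\xi_i\xi_{i'}=\E\eta_i\eta_{i'}=-1/(T-1)$ for $i\ne i'$, distinct counts have correlation $-1/(T-1)$.

The important dependence comes from rectangles: if three corners are marked, so is the fourth. The lags of the corners satisfy $k_1+k_2=k_3+k_4$. For Bernoulli sequences and four distinct lags of this kind, the product of the four sums $T^{-1/2}\sum_j\xi_{j-k}\eta_j$ has mean $2/T$. There are about $(2\delta)^3/12$ such quadruples, so these squared means add up to about $8\delta^3/(3T^2)$. This count explains the scale $T^{2/3}$, but the proof does not use it.

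We treat both distances together. For $\TV_{\rm cor}$ let $d=2\delta+1$, $\nu=1$ and $U=I$. For $\TV_{\rm cum}$ let $d=\delta+1$, $\nu=1/2$, and let $U$ have columns $e_0$ and $(e_k+e_{-k})/\sqrt2$ for $1\le k\le\delta$. In each case the data are equivalent to
\be\label{Z}
Z=\sigma^{-1}U^\top(N_k-Tp_Xp_Y)_{|k|\le\delta}=\sum_j\eta_jv_j,\qquad
v_j=T^{-1/2}U^\top(\xi_{j-k})_{|k|\le\delta}\in\R^d .
\ee
This vector lies on a rectangular grid with mesh of order $T^{-1/2}$. We spread each point mass uniformly over the cell centred on it, which preserves total variation distances. Let $f$ be the resulting density, $f_X$ the density given $X$, and $f^*$ the density obtained from the $N_k^*$.

Put $R=\sum_jv_jv_j^\top$ and $K_k=\sum_jv_j^{\otimes k}$. Under $\P$ we have $R=I+A$, where
\be\label{A}
A=\sum_{r=1}^{2\delta}\gamma_rB_r,\qquad \gamma_r=\frac1T\sum_i\xi_i\xi_{i+r},\qquad
B_r=U^\top\big(\ind\{|k-k'|=r\}\big)_{k,k'}U .
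\ee
For $\theta\in\R^D$ write $(\theta*\xi)_j=\sum_{k=1}^D\theta_k\xi_{j-k}$. The following estimates are proved in Appendix~\ref{app}.

\begin{lemma}\label{l:basic}
{\rm(a)} There is an event $\mathcal G$ with $\tP(\mathcal G^c)=O(1/T)$ on which, for all $\theta,w\in\R^D$, all arcs $I$ and all sets $J$ of sites,
\begin{align}
\Big|\sum_{j\in I}(\theta*\xi)_j(w*\xi)_j-|I|\langle\theta,w\rangle\Big|&\le\ell^2\sqrt{TD}\,|\theta||w|,\label{G1}\\
\sum_{j\in J}(\theta*\xi)_j^2&\le\ell^6(D+|J|)|\theta|^2.\label{G2}
\end{align}
{\rm(b)} Under both $\P$ and $\tP$, the mean of $\exp\langle u,\gamma\rangle$ is at most $Ce^{C|u|^2/T}$ whenever $\sum_r|u_r|\le cT$. For every $u$, $\|\langle u,\gamma\rangle\|_{L^4}\le C|u|/\sqrt T$.

{\rm(c)} For $3\le k\le6$, $\E|K_k|^2\le CT(d/T)^k+CT^2(\sqrt d/T)^k$.

{\rm(d)} The laws $\P$ and $\tP$ can be coupled so that their matrices \eqref{A} satisfy $|A-\widetilde A|\to0$ in probability.

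{\rm(e)} $\int|f^*-\phi|\to0$.
\end{lemma}

We also need a criterion for normality. Colons denote Wick products, so that $\langle h,\wick{G^{\otimes k}}\rangle$ is the Hermite polynomial with symmetric kernel $h$ in a standard normal vector $G$. A flattening of $h$ is a matrix obtained by splitting its indices into two nonempty groups. The theorems of Nualart and Peccati~\cite{NP} and Peccati and Tudor~\cite{PT} give:
\begin{itemize}
\item[(N)] A vector of fixed length, made of such polynomials of one fixed degree, converges to a centred normal law if its covariances converge and all flattenings of its kernels tend to $0$ in operator norm.
\end{itemize}
Indeed, each contraction in those theorems is bounded by $|h|$ times one of these norms.

\subsection{Absence of arithmetic resonances}\label{s:res}

Given $X$, the characteristic function of the counts is large at $\theta$ when $\theta*X$ is nearly constant modulo $1$. We show that this forces $\theta$ to be near an integer vector. As in~\cite{RV1}, we balance the probability for one $\theta$ against the size of a net. Here the balance is reached in three rounds. Each round uses a fresh arc of $X$ to make the surviving $\theta$ smoother, and so to shrink the net.

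Let $\T=\R/\Z$, and let $\|x\|_\T$ be the distance from $x$ to $\Z$. We identify $\theta\in\T^D$ with its representative in $[-\frac12,\frac12)^D$, and measure distances by the norm of the reduced difference. Subscripts as in $\theta_{<k}$ denote restriction to those coordinates. For an arc $I$ set
\[
\mathcal R(I,r)=\Big\{\theta\in\T^D:\ \sum_{j\in I}\|b+(\theta*X)_j\|_\T^2\le r^2T\ \text{ for some }b\in\R\Big\}.
\]
Write $\hat w(\omega)=\sum_kw_ke^{\ii k\omega}$. We call $\theta$ \emph{$(\varepsilon,\rho,t)$-smooth} if
\be\label{smooth}
\langle\theta,w\rangle\le\varepsilon\|\hat w\|_\infty+\rho|w|
\ee
for every $k$ with $|\theta_{<k}|\le t$ and every real $w$ supported on $[1,k]$.

Put $t_*=\ell^{-4}$. Suppose that $\mathcal G$ holds and $|\theta|\le2t_*$, and let $J=\{j:|(\theta*\xi)_j|>1/8\}$. Then \eqref{G2} gives $|J|/64\le4\ell^{-2}(D+|J|)$. Hence $|J|\le D$ and
\be\label{exc}
\sum_{j\in J}(\theta*\xi)_j^2\le D .
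\ee

\begin{lemma}\label{l:kill}
Let $|I|=\lfloor T/4\rfloor$ and $\rho\ge\ell^{-10}$, and suppose that $\theta$ is not $(\varepsilon,\rho,2t_*)$-smooth. Then $\mathcal G\cap\{\theta\in\mathcal R(I,s_X\rho/50)\}$ is contained in an event of $\tP$-probability at most $Te^{-c\varepsilon^2T}$ that involves only sites within distance $D$ of $I$.
\end{lemma}

\begin{proof}
Fix $k$ and $w$ violating \eqref{smooth}, and suppose that the stated intersection occurs. Round $b$ to a multiple of $1/T$, which leaves $T$ values modulo $1$. Put
\[
y_j=s_X(\theta_{<k}*\xi)_j+\theta_k(X_{j-k}-\tfrac12),
\]
and let $F_j^0\in[-\frac12,\frac12)$ be congruent to $y_j-b-(\theta*X)_j$. For fixed $b$, this is a function of the $X_i$ with $j-D\le i<j-k$.

If $|(\theta_{<k}*\xi)_j|\le1/8$, then $|y_j-F_j^0|\le7/8$, and so $|y_j-F_j^0|\le7\|b+(\theta*X)_j\|_\T$. Otherwise $|y_j-F_j^0|\le7|(\theta_{<k}*\xi)_j|$. Set $F_j=F_j^0-\theta_k(p_X-\frac12)$, so that $|F_j|\le1$. By \eqref{exc},
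\[
\Big(\sum_{j\in I}\big(s_X(\theta_{\le k}*\xi)_j-F_j\big)^2\Big)^{1/2}\le(0.14+o(1))\,s_X\rho\sqrt T .
\]
Take the scalar product with $w*\xi$ on $I$. Using \eqref{G1} and $|\theta_{\le k}|\le1$, we obtain
\be\label{mart}
\sum_{j\in I}F_j(w*\xi)_j\ \ge\ s_X|I|\langle\theta,w\rangle-(0.14+o(1))s_X\rho T|w|\ \ge\ s_X|I|\varepsilon\|\hat w\|_\infty .
\ee
The left side equals $\sum_i\alpha_i\xi_i$ with $\alpha_i=\sum_{j\in I}w_{j-i}F_j$. Only $j\le i+k$ contribute, so $\alpha_i$ is determined by the sites before $i$. By Parseval's identity, $\sum_i\alpha_i^2\le|I|\,\|\hat w\|_\infty^2$ for every $X$. The exponential martingale inequality shows that this sum reaches the right side of \eqref{mart} with $\tP$-probability at most $e^{-c\varepsilon^2T}$. Take the union over $b$.
\end{proof}

\begin{lemma}\label{l:cover}
Let $0<\varepsilon\le\rho\le t_*/14$ and $\beta=\lfloor\rho^2/\varepsilon^2\rfloor$. Suppose that every difference of two points of $\mathcal A\subset\T^D$ is $(\varepsilon,\rho,t_*)$-smooth. If $\beta\ge D$, then $\mathcal A$ has diameter at most $2\rho$. Otherwise $\mathcal A$ is a union of at most $\exp(C\ell(D/\beta)^{3/2})$ sets of diameter at most $6\rho$.
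\end{lemma}

\begin{proof}
Let $\Delta$ be such a difference. We first claim that
\be\label{grow}
|\Delta_{\le k}|\le12\rho\quad\Longrightarrow\quad|\Delta_{(k,k+\beta]}|\le2\rho .
\ee
Use induction on $k'\in(k,k+\beta]$. The induction hypothesis gives $|\Delta_{<k'}|\le14\rho\le t_*$. Then \eqref{smooth} with $w=\Delta_{(k,k']}$ gives $|w|\le\varepsilon\sqrt\beta+\rho\le2\rho$. This proves the claim, and $k=0$ settles the case $\beta\ge D$.

Next, suppose that a subset of $\mathcal A$ has diameter at most $14\rho$ on the coordinates $[1,k]$, and let $J\subset[1,k]$. We claim that it splits into at most $\exp(C\ell\lceil|J|/\beta\rceil)$ parts of diameter at most $6\rho$ on $J$. Let $\Delta$ be the difference between any of its points and a fixed one. Let $\mathcal K$ be the convex hull of the vectors $(\cos(\omega j+\varphi))_{j\in J}$. The support function of $\mathcal K$ is $\|\hat w\|_\infty$, so \eqref{smooth} puts $\Delta_J$ within $\rho$ of $\varepsilon\mathcal K$.

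We now use Maurey's sampling argument~\cite{Pis}. Write a point of $\varepsilon\mathcal K$ as the mean of a random sinusoid of amplitude $\varepsilon$. The average of $\lceil|J|/\beta\rceil$ independent copies has mean square error at most $\varepsilon^2\beta\le\rho^2$. Rounding every $\omega,\varphi\in[0,2\pi]$ to a multiple of $T^{-3}$ costs at most another $\rho$. The rounded averages therefore form a $3\rho$-net of the claimed size.

Finally, cut $[1,D]$ into short blocks of length $\beta$, and group them into long blocks of $\lceil\sqrt{D/\beta}\,\rceil$ short ones. Move from left to right, refining a partition of $\mathcal A$. After each short block, split every part with $J$ equal to the portion of the current long block covered so far. After each long block, including the last, split again with $J$ equal to all coordinates covered so far.

After these splits every part has diameter at most $12\rho$ on the covered coordinates. By \eqref{grow} the next short block raises this to at most $14\rho$, so the procedure can continue. Each of the two kinds of split contributes at most $C\ell(D/\beta)^{3/2}$ to the logarithm of the number of parts.
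\end{proof}

Fix arcs $I_1,I_2,I_3$ of length $\lfloor T/4\rfloor$, at distance more than $2D$ from each other and from the site $T$. Put $r_0=\sqrt{D/T}$.

\begin{proposition}\label{p:res}
With probability $1-o(1)$ under $\P$, every $\theta\in\bigcap_{i\le3}\mathcal R(I_i,r_0)$ satisfies $|\theta|\le t_*$.
\end{proposition}

\begin{proof}
By \eqref{transfer} it suffices to obtain failure probability $O(1/T)$ under $\tP$. Let $\mathcal A_0=\T^D$ and $\mathcal A_i=\bigcap_{i'\le i}\mathcal R(I_{i'},2^{3-i}r_0)$. The triangle inequality gives
\[
\mathcal A_i-\mathcal A_i\subset\mathcal A_{i-1}\cap\mathcal R(I_i,8r_0).
\]
Set $\rho_i=\ell^{\,i-8}$, and let $\varepsilon_i^2T$ equal $T^{0.675}$, $T^{0.52}$ and $T^{0.3}$ for $i=1,2,3$. Let $\mathcal M_i$ be a smallest $6\rho_i$-net of $\mathcal A_i$, chosen as a function of that set.

Suppose that $\log|\mathcal M_{i-1}|\le\varepsilon_i^2T/\ell$. This net is independent of the sites within distance $D$ of $I_i$. Apply Lemma~\ref{l:kill} conditionally to each of its points. Outside an event of probability $O(1/T)$, the event $\mathcal G$ holds and every net point in $\mathcal R(I_i,s_X\rho_i/100)$ is $(\varepsilon_i,\rho_i/2,2t_*)$-smooth.

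Let $\Delta\in\mathcal A_i-\mathcal A_i$, and let $\theta$ be a net point within $6\rho_{i-1}$ of it. By \eqref{G1}, after adjusting $b$, we have $\theta\in\mathcal R(I_i,8r_0+6\rho_{i-1})$. Hence $\theta$ is smooth as above. If $|\Delta_{<k}|\le t_*$, then $|\theta_{<k}|\le2t_*$, and \eqref{smooth} with $w=\pm e_k$ gives $\theta_k=o(1)$. Thus $\Delta_{\le k}$ and $\theta_{\le k}$ are within $6\rho_{i-1}$ as real vectors. It follows that $\Delta$ is $(\varepsilon_i,\rho_i,t_*)$-smooth, and Lemma~\ref{l:cover} applies to $\mathcal A_i$.

Initially $\log|\mathcal M_0|\le CD\ell$, so the supposition holds for $i=1$. The first round gives $\log|\mathcal M_1|\le T^{0.5175+o(1)}$, so it holds for $i=2$. The second gives $\log|\mathcal M_2|\le T^{0.285+o(1)}$, so it holds for $i=3$. In the third round $\beta=T^{0.7-o(1)}\ge D$. Thus $\mathcal A_3$, which contains $0$, has diameter at most $2\rho_3\le t_*$.
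\end{proof}

\subsection{Local limit theorem for the counts given one process}\label{s:llt}

We state the next result in a form that also covers Section~\ref{s:edge}. Let $a_1,\dots,a_T\in\Z^d$ be deterministic, with mean $\bar a$ and $d=O(T^{2/3})$. Let $\Sigma$ be diagonal with entries in $[\sigma^2,2\sigma^2]$, and put $v_j=s_Y\Sigma^{-1/2}(a_j-\bar a)$. Define $Z=\sum_j\eta_jv_j$, $f_X$, $R$ and $K_k$ as before. We recover \eqref{Z} when $a_j$ lists the counts created by an event of $Y$ at $j$.

Let $\mathcal V\subset\R^T$ be the space of vectors $(b+\langle\theta,a_j\rangle)_j$, and let $\mathcal L\subset\Z^T$ consist of those with integer $b$ and $\theta$. We assume:
\begin{itemize}
\item[(H1)] $\max_j|v_j|^2=O(T^{-1/3})$, $\|R-I\|=o(1)$ and $\max_{|J|\le T^{3/4}}\|\sum_{j\in J}v_jv_j^\top\|=o(1)$.
\item[(H2)] $|K_3|=O(1)$, and $|K_k|=o(1)$ for $k=4,5,6$.
\item[(H3)] If $y\in\mathcal V$ and $\dist(y,\Z^T)^2\le D$, then $\dist(y,\mathcal L)^2\le100D$.
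\end{itemize}
Since $\sum_jv_j=0$, (H1) implies that
\be\label{spread}
\sum_{j\in J}y_j^2=o(|y|^2)\quad\text{uniformly for $y\in\mathcal V$ and $|J|\le T^{3/4}$}.
\ee

For the vectors \eqref{Z}, (H1) holds on $\mathcal G$, and (H2) holds in probability by Lemma~\ref{l:basic}(c). To check (H3), shift indices and pad with zeros to write $y=b+\theta*X$. Subtracting a point of $\mathcal L$, we may take $y=b'+s_X\,\theta*\xi$ with $|b'|\le\frac12$ and $\theta\in[-\frac12,\frac12)^D$. Proposition~\ref{p:res} gives $|\theta|\le t_*$. Outside the set $J$ of \eqref{exc} we have $|y_j|\le7\|y_j\|_\T$, and on it $|y_j|\le5|(\theta*\xi)_j|$. Hence $|y|^2\le74D$, so (H3) holds with probability $1-o(1)$.

At the critical scale $f_X$ differs from $\phi_R$ by a cubic term. Let $\kappa=\E\eta_1^3$, and let $G_0,G_1,G_2$ be independent standard normal vectors in $\R^d$. Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. With scalar products extended bilinearly, define
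\begin{gather*}
W(\zeta)=\frac\kappa6\sum_j\langle R^{-1/2}v_j,\zeta\rangle^3,\qquad e_M(w)=e^w\chi(|w|/M),\\
\Lambda_M(z)=\E\,e_M\big(W(R^{-1/2}z+\ii G_1)\big).
\end{gather*}
The function $\Lambda_M$ is real and bounded by $e^{2M}$. For a unit vector $u$, the Schur test gives
\be\label{flat}
|K_3(u,\cdot,\cdot)|^2=\sum_{j,j'}\langle u,v_j\rangle\langle u,v_{j'}\rangle\langle v_j,v_{j'}\rangle^2\le\|R\|^2\max_j|v_j|^2\to0 .
\ee
The variable $W_0=W(G_0+\ii G_1)$ is a harmonic homogeneous cubic, hence a Hermite polynomial, and $\E W_0^2=0$. By (N), its subsequential limits are rotation-invariant complex normal variables $W_\infty$ of bounded variance. The mean value property of the exponential gives
\be\label{mvp}
\E e_M(W_\infty)=\E\chi(|W_\infty|/M)=1-O(M^{-2}),\qquad \E|e_M(W_\infty)|^2\le C .
\ee

\begin{proposition}\label{p:llt}
Under {\rm(H1)--(H3)}, $\displaystyle\lim_{M\to\infty}\limsup_{T\to\infty}\int|f_X-\phi_R\Lambda_M|=0$.
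\end{proposition}

\begin{proof}
\emph{Inversion.} Let $z_0=R^{1/2}G_0$, let $z$ be the centre of its cell, and put $x_j=\langle v_j,R^{-1}z\rangle$. Let $g_j=\langle R^{-1/2}v_j,G_1\rangle+G_*/\sqrt T$, where $G_*$ is an independent standard normal number. Then $g$ is standard normal on $\mathcal V$. Write $w=x+\ii g$, $m(t)=\E e^{t\eta_1}$, and
\[
\Xi=\prod_jm(w_j)e^{-w_j^2/2}.
\]
Let $\mathcal F$ be the Voronoi cell at $0$ of the lattice $2\pi s_Y\mathcal L$ in $\mathcal V$. Its volume is $(2\pi)^{d+1}s_Y(T\det\Sigma\det R)^{1/2}$.

Take the $Y_j$ i.i.d.\ for the moment. The event $\{\sum_jY_j=n_Y,\ Z=z\}$ says that the projection of $\eta$ on $\mathcal V$ is $x$. By Fourier inversion after an exponential tilt, its probability is
\[
\frac1{{\rm vol}\,\mathcal F}\int_{\mathcal F}e^{-\langle w,x\rangle}\prod_jm(w_j)\,dg
=\frac{(2\pi)^{(d+1)/2}}{{\rm vol}\,\mathcal F}\,e^{-|x|^2/2}\,\E_g(\ind_{\mathcal F}\Xi).
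\]
Divide by the probability $(1+o(1))(2\pi Ts_Y^2)^{-1/2}$ of the conditioning and by the volume of a cell. This gives $f_X(z_0)=(1+o(1))\phi_R(z)\E_g(\ind_{\mathcal F}\Xi)$.

Now $\log(\phi_R(z)/\phi_R(z_0))=\langle R^{-1}z,z_0-z\rangle+O(d/T)$. For a uniform point of a cell with $|z|^2\le D$, this scalar product is subgaussian with variance parameter $O(D/T)$. Such cells carry probability $1-o(1)$. Therefore
\be\label{inv}
f_X(z_0)/\phi_R(z_0)=(1+o_\P(1))\,\E_g(\ind_{\mathcal F}\Xi).
\ee

\emph{Typical values.} Near $0$ let $\Psi(t)=\log m(t)-t^2/2=\kappa t^3/6+O(t^4)$, and put $\Theta(w)=\sum_j\Psi(w_j)$. Let $w_j^0=\langle R^{-1/2}v_j,G_0+\ii G_1\rangle$ and $P_k(w)=\sum_jw_j^k$. Distinct monomials in $G_0+\ii G_1$ are orthogonal, so $\E|P_k(w^0)|^2\le C|K_k|^2$. The same bound holds for the gradient of $P_k$ along $\mathcal V\cap\mathbf 1^\perp$. The derivative along $\mathbf 1/\sqrt T$ is $kP_{k-1}(w^0)/\sqrt T$, which is $o_\P(1)$ for $3\le k\le6$ by (H2) and $|K_2|^2\le Cd$.

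With probability $1-o(1)$, $\max_j|w_j^0|\le\ell T^{-1/6}$. The terms of $\Psi$ beyond order six then contribute $O(\ell^7T^{-1/6})$ to $\Theta$ and to its gradient. The vector $w-w^0$ is $\ii G_*\mathbf 1/\sqrt T$ plus a vector in $\mathcal V$ of norm $O(T^{-1/6})$. Between $w^0$ and $w$, the Hessian of $\Theta$ has norm $O(\ell T^{-1/6})$. By (H2) and Taylor's formula,
\be\label{typ}
\Theta(w)=W_0+o_\P(1),\qquad|\nabla_{\mathcal V}\Theta(w)|=O_\P(1).
\ee
Let $\mathcal B=\{g\in\mathcal V:|g|^2\le100(2\pi s_Y)^2D\}$. Since $\mathcal L\subset\Z^T$, every $g\in\mathcal V$ with $\max_j|g_j|<\pi s_Y$ lies in $\mathcal F$. Thus $g\in\mathcal F\cap\mathcal B$ with probability $1-o(1)$.

\emph{Outside the ball.} From now on we restrict to $|x|^2\le D$ and $\max_j|x_j|\le T^{-1/7}$, which has probability $1-o(1)$. For a two-valued variable,
\[
|m(w_j)|\le m(x_j)\exp\big(-c\|g_j/(2\pi s_Y)\|_\T^2\big).
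\]
On $\mathcal F\setminus\mathcal B$, (H3) shows that the squares in these exponents add up to more than $D$. Since $\Theta(x)=o(D)$ and $\log{\rm vol}\,\mathcal F=O(d\ell)=o(D)$,
\be\label{far}
\E_g(\ind_{\mathcal F\setminus\mathcal B}|\Xi|)\le{\rm vol}(\mathcal F)\,e^{\Theta(x)-cD}\to0 .
\ee

\emph{Inside the ball.} Define $F(g)=\sum_jF_j(g_j)$ on $\mathcal V$ by
\[
F_j(t)=\chi(\ell t)\,{\rm Re}\,\Psi(x_j+\ii t)+(1-\chi(\ell t))\,t^2 .
\]
When $|g_j|\ge1/\ell$, the $j$th factor of $\Xi$ has modulus at most $\exp(\Psi(x_j)+g_j^2/2)\le\exp(g_j^2)$. Hence $|\Xi|\le e^F$. We have $|F_j''|\le C/\ell$ on $[-1/\ell,1/\ell]$ and $|F_j''|\le C$ everywhere. A point of $\mathcal B$ has at most $CD\ell^2\le T^{3/4}$ coordinates outside that interval. By \eqref{spread}, the Hessian of $F$ has norm $o(1)$ throughout $\mathcal B$.

Let $\mu$ be the law of $g$ conditioned on $\mathcal B$. Because $\mathcal B$ is convex, $\mu$ satisfies the Gaussian logarithmic Sobolev inequality. This implies Gaussian concentration, the Poincar\'e inequality, and the inequality of Bobkov and G\"otze~\cite{BG},
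\[
\E_\mu e^{h-\E_\mu h}\le\E_\mu e^{|\nabla h|^2}\qquad\text{for smooth }h.
\]
Fix $\varepsilon>0$. By \eqref{typ}, there is an event $E$, determined by $G_0$ and of probability at least $1-\varepsilon$, on which $\mu(|F|+|\nabla F|\le C_\varepsilon)\ge1/2$. We include in $E$ the restrictions on $x$, and require the error in \eqref{inv} to be uniformly $o(1)$ there.

Since $|\nabla F|$ is $o(1)$-Lipschitz on $\mathcal B$, concentration bounds $\E_\mu e^{4|\nabla F|^2}$ on $E$. The Poincar\'e inequality then bounds $\Var_\mu F$, and hence $|\E_\mu F|$. Taking $h=2F$ gives
\be\label{ui}
\E_g(\ind_{\mathcal B}|\Xi|^2)\le C_\varepsilon\quad\text{on }E .
\ee

\emph{Conclusion.} By \eqref{typ} and \eqref{ui}, $\ind_{\mathcal F\cap\mathcal B}\,\Xi\,\chi(|W_0|/M)-e_M(W_0)$ tends to $0$ in $L^1$ on $E$. Removing the factor $\chi$ from the first term costs at most $C_\varepsilon\P(|W_0|>M)^{1/2}$. With \eqref{inv} and \eqref{far}, and viewing $E$ as a set of values of $z_0$, we get
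\[
\limsup_T\int_E|f_X-\phi_R\Lambda_M|\le C_\varepsilon/M .
\]
By \eqref{mvp}, $\int_{E^c}\phi_R|\Lambda_M|\le C\sqrt\varepsilon+o(1)$ and $\int\phi_R\Lambda_M=1-O(M^{-2})+o(1)$. Since $f_X$ has mass one, it follows that $\int_{E^c}f_X\le C\sqrt\varepsilon+C_\varepsilon/M+o(1)$. Let $M\to\infty$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Averaging over the first process}\label{s:avg}

Assume now that $(2\delta)^3/T^2\to\lambda\in(0,\infty)$, and put $n=2\delta+1$. When $U=I$, the trace of a product of the $B_r$ counts closed walks in $[-\delta,\delta]$ with the prescribed step lengths. In the other case $UU^\top$ is the average of the identity and the reflection, which commutes with the matrices $(\ind\{|k-k'|=r\})$. The trace is then half that count plus $O(1)$. Thus
\[
\tr B_r=O(1),\qquad\tr B_rB_{r'}=2\nu(n-r)\ind\{r=r'\}+O(1).
\]
The trace $\mathsf t(r_1,r_2,r_3,r_4)=\tr B_{r_1}B_{r_2}B_{r_3}B_{r_4}$ is always $O(d)$, and is $O(1)$ unless $\pm r_1\pm r_2\pm r_3\pm r_4=0$ for some signs. For $r\ne r'$ we have $\mathsf t(r,r',r,r')=4\nu(n-r-r')_++O(1)$. Consequently
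\be\label{q}
\frac1{T^2}\sum_{r,r'}(\tr B_rB_{r'})^2\to q_1=\frac{4\nu^2\lambda}3,\qquad
\frac1{T^2}\sum_{r,r'}\mathsf t(r,r',r,r')\to q_2=\frac{2\nu\lambda}3 .
\ee

Primes on random objects will refer to an independent copy of $X$. Define
\[
Q_1=\frac1T\sum_r(\tr AB_r)^2,\qquad Q_2=\frac1T\sum_r\tr(AB_rAB_r),\qquad Q_3=\tr(AA'AA').
\]
The matrix $A$ is a compression of a circulant matrix of order $2n$ whose eigenvalues have the form $2\sum_r\gamma_r\cos r\omega$. So Lemma~\ref{l:basic}(b) gives, under either law,
\be\label{tight}
\E Q_1\le C,\qquad\E\tr A^4\le Cd^3/T^2\le C,\qquad\E|A|^2\le Cd^2/T .
\ee
The event
\[
\mathcal H=\{\|A\|\le T^{-0.16},\ Q_1\le L,\ \tr A^4\le L\}
\]
therefore has probability at least $1-C/L-o(1)$, by \eqref{G1}. We set $\phi_{I+A}=0$ on the negligible event $\|A\|>1/2$. For $X,X'\in\mathcal H$, a Gaussian integral gives
\be\label{det}
\mathcal D:=\int\frac{\phi_{I+A}\,\phi_{I+A'}}{\phi}=\det(I-AA')^{-1/2}
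=\exp\Big(\tfrac12\tr AA'+\tfrac14Q_3+O(dT^{-0.96})\Big).
\ee
Here $|Q_3|\le L$ by H\"older's inequality. Also $\tr AA'=\langle u,\gamma'\rangle$ with $u_r=\tr AB_r$, so $|u|^2\le LT$ and $\sum_r|u_r|=o(T)$. By Lemma~\ref{l:basic}(b), under either law,
\be\label{D2}
\E(\mathcal D^2;\ X,X'\in\mathcal H)\le C_L .
\ee

The cubic term of Proposition~\ref{p:llt} disappears on averaging.

\begin{lemma}\label{l:mix}
$\int|f-\tE\phi_{I+A}|\to0$.
\end{lemma}

\begin{proof}
For matrices of norm at most $1/2$, Pinsker's inequality gives $\int|\phi_{I+A}-\phi_{I+\widetilde A}|\le C|A-\widetilde A|$. By Lemma~\ref{l:basic}(d) we may therefore replace $\tE$ by $\E$.

Choose $\mathcal H_0\subset\mathcal H$, of probability at least $1-C/L-o(1)$, on which $|K_3|^2\le L$ and (H1)--(H3) hold uniformly. Proposition~\ref{p:llt} holds along every sequence of $X\in\mathcal H_0$, with constants depending only on $L$. It remains to bound
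\be\label{cs}
\Big(\int\big|\E\big(\ind_{\mathcal H_0}\phi_R(\Lambda_M-1)\big)\big|\Big)^2\le\E(\mathcal D\mathcal J;\ X,X'\in\mathcal H_0).
\ee
This is the Cauchy--Schwarz inequality, with
\[
\mathcal J=\int(\Lambda_M-1)(\Lambda'_M-1)\phi_\Omega,\qquad\Omega=(R^{-1}+R'^{-1}-I)^{-1}.
\]

We claim that, in probability on $\mathcal H_0\times\mathcal H_0$,
\be\label{orth}
\langle K_3,K_3'\rangle\to0,\qquad\sum_j(v_j^\top A'v_j)^2\to0,
\ee
and likewise with $X,X'$ exchanged. For a tensor $K$ and a vector $u$ of $n$ independent, bounded, centred variables, $\E\langle K,u^{\otimes3}\rangle^2\le Cn|K|^2$. Indeed, the terms with distinct indices contribute $C|K|^2$, and those with repeated indices contribute $Cn|K|^2$ by Cauchy--Schwarz. Using \eqref{transfer} and summing over the $T$ terms of $K_3'$, we get $\E_{X'}|\langle K_3,K_3'\rangle|\le C\sqrt{Ld/T}$.

Next, $\tr B_r=O(1)$ and $|B_r|^2=O(d)$, so $\E(v_j^\top B_rv_j)^2\le Cd/T^2$. By Lemma~\ref{l:basic}(b), the second quantity in \eqref{orth} has mean $O(d^2/T^2)$. This proves the claim.

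Take any sequence of pairs satisfying \eqref{orth} and its counterpart, and put $z=\Omega^{1/2}G_0$. Then $W(R^{-1/2}z+\ii G_1)=\frac\kappa6\sum_jw_j^3$, where $w_j=\langle v_j,R^{-1}z+\ii R^{-1/2}G_1\rangle$. We have $w_j^3=\wick{w_j^3}+3\mu_jw_j$ with
\[
\mu_j=\E w_j^2=v_j^\top R^{-1}(\Omega-R)R^{-1}v_j=v_j^\top A'v_j+O(T^{-1/3-0.32}).
\]
Hence $\E|\sum_j\mu_jw_j|^2\le C\sum_j\mu_j^2\to0$. In the Wick part, replacing $R$ and $\Omega$ by $I$ changes the kernel by $o(|K_3|)$. Up to $o(1)$ in $L^2$, the two cubics entering $\mathcal J$ are thus
\[
\frac\kappa6\langle K_3,(G_0+\ii G_1)^{\otimes3}\rangle\qquad\text{and}\qquad\frac\kappa6\langle K_3',(G_0+\ii G_2)^{\otimes3}\rangle .
\]
Their cross-covariances are multiples of $\langle K_3,K_3'\rangle$. By (N) and \eqref{flat} they are asymptotically independent, and \eqref{mvp} gives $\limsup|\mathcal J|\le C_LM^{-4}$.

On the remaining pairs, which have vanishing probability, $|\mathcal J|\le(1+e^{2M})^2$. By \eqref{D2}, the right side of \eqref{cs} is at most $C_LM^{-4}+o(1)$. Let $M\to\infty$ and then $L\to\infty$.
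\end{proof}

\subsection{Limit theorem for the distance to independence as $T\to\infty$}\label{s:main}

We keep the assumption on $\delta$ for one more lemma. Define
\be\label{H}
H(z)=\frac1{8T}\sum_{r=1}^{2\delta}\wick{(z^\top B_rz)^2},\qquad
s^2=\frac{q_1}8+\frac{q_2}4=\frac{\nu(1+\nu)\lambda}6,
\ee
where the Wick product is taken with respect to $\phi$. The statistic $H$ is a centred sum of squared autocorrelations of the correlogram itself.

\begin{lemma}\label{l:H}
The limit law of $H$ is $\mathcal N(0,s^2)$ under $\phi$ and $\mathcal N(s^2,s^2)$ under $\tE\phi_{I+A}$. Moreover, $\limsup\tE(\mathcal D;\ X,X'\in\mathcal H)\le e^{s^2}$ for every $L$.
\end{lemma}

\begin{proof}
We work under $\tP$ and first show that
\be\label{lln}
Q_1\to q_1,\qquad Q_2\to q_2,\qquad Q_3\to q_2\qquad\text{in probability}.
\ee
The variables $y_r=\sqrt T\gamma_r$ are centred and orthonormal. A joint cumulant of four products $\xi_i\xi_{i+r}$ vanishes unless the four pairs of sites form a connected graph. For given lags there are $O(T)$ such graphs. So the fourth cumulants of the $y_r$ are $O(1/T)$, and for any array $\Gamma$,
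\be\label{var}
\Var\Big(\sum_{r,r'}\Gamma_{rr'}y_ry_{r'}\Big)\le2|\Gamma|^2+\frac CT\Big(\sum_{r,r'}|\Gamma_{rr'}|\Big)^2 .
\ee
By the trace estimates, $T^2Q_1$ and $T^2Q_2$ are such forms, with diagonal entries $O(d^2)$ and other entries $O(d)$. Hence $Q_1$ and $Q_2$ have variance $O(d^5/T^4)=o(1)$. Their means converge by \eqref{q}.

Given $X$, $Q_3$ equals $T^{-1}\sum\Gamma_{rr'}y'_ry'_{r'}$ with $\Gamma_{rr'}=\tr(AB_rAB_{r'})$, and has mean $Q_2$. Each $T\Gamma_{rr'}$ is itself a form in $y$, with $O(d)$ entries of size $O(d)$ and the rest $O(1)$. By \eqref{var}, $\Var\Gamma_{rr'}=O(1)$. The mean of $\Gamma_{rr'}$ is $O(d^2/T)$ if $r=r'$ and $O(d/T)$ otherwise. Thus $\tE|\Gamma|^2=O(d^2)$. A second use of \eqref{var} gives $\tE\Var(Q_3\mid X)=O(d^4/T^3)=o(1)$, proving \eqref{lln}.

The kernel $h$ of $H$ is the symmetrisation of $(8T)^{-1}\sum_rB_r\otimes B_r$. For symmetric matrices,
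\be\label{sym}
\langle{\rm Sym}(B\otimes B),B'\otimes B'\rangle=\tfrac13(\tr BB')^2+\tfrac23\tr(BB'BB').
\ee
So the variance $24|h|^2$ tends to $s^2$. The entries of $h$ are $O(1/T)$ and vanish unless some signed sum of their four indices is zero. By the Schur test, every flattening has norm $O(d/T)$. Now (N) gives the limit under $\phi$.

Under $\phi_{I+A}$, changing to Wick products for the covariance $I+A$ gives
\[
H=\langle h,\wick{z^{\otimes4}}\rangle+6\langle h,A\otimes\wick{z^{\otimes2}}\rangle+3\langle h,A\otimes A\rangle .
\]
In standard normal coordinates the first kernel is within $o_\P(1)$ of $h$, since $\|A\|\to0$. The second term has $L^2$ norm $O(|A|d/T)$, which is $o_\P(1)$ by \eqref{tight}. By \eqref{sym}, the third term equals $Q_1/8+Q_2/4$, which tends to $s^2$. This gives the second limit.

Finally, given $X$, $\tr AA'$ is a quadratic form in the $\xi_i'$ with zero diagonal, variance $Q_1$ and operator norm at most $\sqrt{nQ_1/T}$. By de Jong's theorem~\cite{dJ}, such a form in independent, bounded, standardised variables is asymptotically normal when its operator norm is negligible compared with its standard deviation. So the exponent in \eqref{det} converges in law to $\mathcal N(q_2/4,q_1/4)$. The exponential of this law has mean $e^{s^2}$, and \eqref{D2} supplies uniform integrability on $\mathcal H\times\mathcal H$.
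\end{proof}

\begin{theorem}\label{t:main}
As $T\to\infty$, uniformly for $0\le\delta<T/2$ and for $p_X,p_Y$ in a compact subset of $(0,1)$,
\[
\TV_{\rm cum}=2\Phi\Big(\frac{\delta^{3/2}}{2T}\Big)-1+o(1),\qquad
\TV_{\rm cor}=2\Phi\Big(\sqrt{\frac23}\,\frac{\delta^{3/2}}T\Big)-1+o(1).
\]
If $\delta^3/T^2$ has a finite positive limit, then $\log(f/f^*)-H+s^2/2\to0$ in probability under $f^*$, and the event $\{H>s^2/2\}$ asymptotically attains the distance.
\end{theorem}

\begin{proof}
Suppose first that the limit is finite and positive. As in small subgraph conditioning~\cite{Jan}, we show that one statistic accounts for the whole second moment. Put $\psi=\tE(\ind_{\mathcal H}\phi_{I+A})/\phi$ and $\psi_M=\min(e^{H-s^2/2},M)$. For a standard normal number $G$, Lemma~\ref{l:H} gives
\[
\limsup_T\int(\psi-\psi_M)^2\phi\le e^{s^2}-2\,\E\min(e^{sG+s^2/2},M)+\frac{CM}L+e^{s^2}.
\]
The right side tends to $0$ when $L\to\infty$ and then $M\to\infty$. By Lemma~\ref{l:mix}, $f/\phi-e^{H-s^2/2}\to0$ in probability under $\phi$. With Lemma~\ref{l:basic}(e), this proves the statements about the likelihood ratio and shows that the distance tends to
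\[
\E\big(1-e^{sG-s^2/2}\big)_+=2\Phi(s/2)-1 .
\]
By \eqref{H}, $s^2$ is the limit of $\delta^3/T^2$ for $\nu=1/2$, and of $8\delta^3/(3T^2)$ for $\nu=1$.

If $\delta^3/T^2$ tends to $0$ or to $\infty$, compare with $\lfloor aT^{2/3}\rfloor$ by monotonicity, and let $a$ tend to $0$ or to $\infty$. Every sequence of parameters has a subsequence in one of these three cases, which gives uniformity.
\end{proof}

\section{Results}

\subsection{Impact of the ends of the record}\label{s:edge}

In~\cite{MGB} the square is not glued. Let $\bar N_k$ count the marks $(j-k,j)$ with both coordinates in $[1,T]$, so that $|S_{T,\tau}|=\sum_{|k|\le\tau}\bar N_k$. Define the two distances as before, using independent variables with the laws of the $\bar N_k$. The band loses only two corner triangles, but this changes the exponent.

\begin{theorem}\label{t:edge}
For the counts $\bar N_k$, both distances tend to $0$ if $\delta/\sqrt T\to0$, and to $1$ if $\delta/\sqrt T\to\infty$.
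\end{theorem}

\begin{proof}
Let $\delta=o(\sqrt T)$. It suffices to treat the correlogram. Apply Proposition~\ref{p:llt} with $a_j=(X_{j-k}\ind\{1\le j-k\le T\})_{|k|\le\delta}$ and $\Sigma=\sigma^2I$. Compared with the cyclic case, at most $\delta(\delta+1)$ entries change, in a set $J$ of at most $2\delta$ columns. The matrix with columns $v_j$ therefore changes by $o(1)$ in Euclidean norm. Hence (H1) persists, and $|R-I|\le|A|+o(1)=o_\P(1)$ by Lemma~\ref{l:basic}(b).

For $k\ge3$ we have $|K_k|^2\le|R|^2\max_j|v_j|^{2k-4}=O(d^2/T)=o(1)$, which gives (H2). The three arcs avoid the ends of the record, so our check of (H3) gives $\sum_{j\notin J}y_j^2\le74D$. Then \eqref{spread} gives $|y|^2\le100D$.

Since $|K_3|\to0$, we have $\Lambda_M\to1$ in probability. Given a typical $X$, the spread version of $(\bar N-\E(\bar N\mid X))/\sigma$ is thus within $o(1)$ of $\phi$ in total variation. The conditional mean of $\bar N_k$ is $p_Y$ times the number of events of $X$ outside $|k|$ given sites. Its variance is at most $|k|$. Centring by $\E\bar N$ instead therefore shifts the vector by $O_\P(\delta/\sqrt T)=o_\P(1)$.

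Given $X$, each $\bar N_k$ is hypergeometric, with the mean just described and variance $\sigma^2(1+O(d/T))$. By convexity and the proof of Lemma~\ref{l:basic}(e), each normalised marginal has squared Hellinger distance $O((\ell^6+\delta)/T)$ from the standard normal law. So the product of the marginals is also within $o(1)$ of $\phi$.

Now let $\delta/\sqrt T\to\infty$. It suffices to treat the cumulated curve, and by monotonicity we may assume $\delta\le T^{2/3}$. The last point of the independent version has variance $O(T\delta)$, and so does $S^\circ_\delta$.

The difference $S^\circ_\delta-|S_{T,\delta}|$ counts the marks in the two corners. For Bernoulli sequences it is the sum of a constant, a bilinear form of variance $O(\delta^2)$, and four linear forms with coefficients proportional to $1,\dots,\delta$. By the Berry--Esseen theorem, it falls in any given interval of length $o(\delta^{3/2})$ with probability $o(1)$. By \eqref{transfer}, applied to $X$ and to $Y$, the same holds in our model. Choose $w$ with $\sqrt{T\delta}\ll w\ll\delta^{3/2}$. The last point lies within $w$ of its mean with probability $o(1)$ for the true curve, and $1-o(1)$ for the independent version.
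\end{proof}

\subsection{Application to the Z-score over a range of lags}\label{s:z}

The mean $\E|S_{T,\tau}|=p_Xp_Y(T(2\tau+1)-\tau(\tau+1))$ computed in~\cite{MGB} is also the mean in our model. Define
\[
\widehat Z(\tau)=\frac{|S_{T,\tau}|-\E|S_{T,\tau}|}{\sigma\sqrt{2\tau+1}} .
\]
Let $1\le\delta=o(\sqrt T)$. The preceding proof couples the spread counts with i.i.d.\ standard normal variables $g_k$ so that all coordinates agree with probability $1-o(1)$. Spreading moves each coordinate by at most $1/(2\sigma)$. On that event,
\[
\max_{\tau\le\delta}\Big|\widehat Z(\tau)-\frac1{\sqrt{2\tau+1}}\sum_{|k|\le\tau}g_k\Big|\le C\sqrt{\delta/T}.
\]
The whole Z-score curve therefore has a Gaussian reference law that does not involve the rates. With $S^\circ_\tau$ in place of $|S_{T,\tau}|$, the same holds for $\delta=o(T^{2/3})$.

This normalisation differs from that of~\cite{MGB}, whose variance constant can be written
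\[
\sigma_\tau^2=(2\tau+1)s_X^2s_Y^2+(2\tau+1)^2(p_X^2s_Y^2+p_Y^2s_X^2).
\]
The second term comes from fluctuations of the numbers of events, and should be dropped when the centring uses the observed numbers. This effect of estimating the rates is known at a single lag~\cite{TM,CL}.

\section{Discussion}

We have determined how many lags of the coincidence curve can be treated as independent. For cyclic counts, any test calibrated on the random walk has its rejection probability in error by at most $2\Phi(\delta^{3/2}/(2T))-1+o(1)$, and some test attains this bound. The limiting expression reaches $0.05$ near $\delta=T^{2/3}/4$. For the original counts, fluctuations near the ends of the record become visible at $\sqrt T$ lags. Gluing the ends removes them and leaves the dependence carried by rectangles of marks.

The results have two main limitations. First, the rates must stay away from $0$ and $1$ and the events must be uniformly placed, so vanishing rates and autocorrelated processes are not covered. Second, the proof gives no useful bound on the error at a given finite $T$. We have also not computed the profile of the transition in Theorem~\ref{t:edge} when $\delta$ is of order $\sqrt T$.

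\appendix
\section{The estimates of Lemma~\ref{l:basic}}\label{app}

We use two forms of the Hanson--Wright inequality~\cite{RV2} under $\tP$. For fixed $k$, $\|\xi^\top B\xi-\tr B\|_{L^k}\le C|B|$. If $B$ has zero diagonal and $\|B\|\le c$, then $\tE\exp(\xi^\top B\xi)\le\exp(C|B|^2)$.

(a) Cut $I$ into consecutive blocks of length $D$, the last possibly shorter. For one block, the matrix of the form $\theta\mapsto\sum_j(\theta*\xi)_j^2$ has mean equal to the block length times the identity. Its norm is at most $\sup_\omega|\sum_i\xi_ie^{\ii\omega i}|^2$, where the sum runs over the at most $2D$ sites involved. Hoeffding's inequality on a grid of frequencies bounds this by $D\ell^2$, except with probability $e^{-c\ell^2}$. Replace the matrix by $0$ on the exceptional event, which changes its mean by $o(1/T)$.

The blocks fall into three families of independent matrices. The matrix Bernstein inequality~\cite{Tro} states that independent centred symmetric $D\times D$ matrices of norm at most $b$, whose second moments have a sum of norm at most $v$, have a sum of norm above $t$ with probability at most $2D\exp(-t^2/(2v+2bt/3))$. Take $b=2D\ell^2$, $v=TD\ell^2$ and $t=\ell^2\sqrt{TD}/4$. A union bound over arcs gives \eqref{G1}.

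For \eqref{G2} we use the subgaussian form of the restricted isometry theorem of Krahmer, Mendelson and Rauhut~\cite[Theorem 1.1 and Section 4]{KMR}. Take $D$ fixed rows of a $T\times T$ circulant matrix generated by independent, standardised, uniformly subgaussian variables. If $D\ge Ck\log^4T$, then with probability at least $1-1/T$ every submatrix of $k$ columns has squared norm at most $3D/2$. Apply this with $k=\lfloor D/\ell^5\rfloor$, and split $J$ into $\lceil|J|/k\rceil$ pieces.

(b) Split the sum over $i$ in $\langle u,\gamma\rangle$ into two half circles. Each half is a quadratic form with zero diagonal in at most $2T/3$ variables. Its squared Euclidean norm is $O(|u|^2/T)$ and its operator norm is $O(\sum_r|u_r|/T)$. Cauchy--Schwarz, \eqref{transfer} and Hanson--Wright give the first claim. Applying it to $\pm\sqrt Tu/|u|$ gives the second.

(c) We have $|K_k|^2=\sum_{j,j'}\langle v_j,v_{j'}\rangle^k$ and $|v_j|^2\le Cd/T$. For $j\ne j'$, $T\langle v_j,v_{j'}\rangle$ is a quadratic form in $O(d)$ variables, with trace $O(1)$ and squared Euclidean norm $O(d)$. By \eqref{transfer} and Hanson--Wright, its $L^k$ norm is $O(\sqrt d)$.

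(d) Take i.i.d.\ uniform variables $u_i$ and put $X_i^t=\ind\{u_i\le t\}$. The choice $t=p_X$ gives $\tP$, and the $n_X$th order statistic gives $\P$. With probability $1-o(1)$, the latter sequence equals $X^t$ for some $t\in T^{-3}\Z$ with $|t-p_X|\le\ell/\sqrt T$.

For fixed such $t$ and fixed $r$, the change in $T\gamma_r$ is a sum of $T$ bounded terms, each with mean $O(\ell^2/T)$ and variance $O(\ell/\sqrt T)$. It splits into three sums of independent terms. Bernstein's inequality bounds it by $C\ell^2T^{1/4}$, simultaneously for all $t$ and $r$, with probability $1-o(1)$. Hence $|A-\widetilde A|\le Cd\ell^2T^{-3/4}\to0$.

(e) Write $z=(a-Tp_Xp_Y)/\sigma$. Stirling's formula gives, for $|z|\le10\ell$,
\[
\P(N_k=a)=\frac{e^{-z^2/2}}{\sigma\sqrt{2\pi}}\Big(1+O\big(\ell^3/\sqrt T\big)\Big).
\]
By Hoeffding's inequality for sampling without replacement, the values $|z|>\ell$ carry mass at most $e^{-c\ell^2}$. So the spread density is at squared Hellinger distance $O(\ell^6/T)$ from the standard normal density.

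The same bound holds between $N_k$ and the discrete Gaussian law given by the leading term. By Poisson summation, the convolution of two such discrete laws has Gaussian point probabilities up to a factor $1+O(e^{-cT})$. This gives the bound for $N_k^*+N_{-k}^*$ as well. Squared Hellinger distance is subadditive over products, and $d\ell^6/T\to0$. \qed

\end{document}
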